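# The uniform kernel needs n/2 modes: consistency and limit laws for its critical bandwidth

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The critical bandwidth is the smallest one at which a kernel density estimate has at most $k$ modes. With the uniform kernel and $k$ fixed, it does not tend to zero. We ask how many modes should be allowed instead. For every density, the estimate with at most $k_n$ modes is $L_1$-consistent if and only if $k_n/n\to1/2$. With the Gaussian kernel, no sequence $k_n$ gives consistency for all densities. If the density has finite mean and finite Fisher information $I$, allowing $n/2-cn^{3/5}$ modes gives the uniform kernel a bandwidth equivalent to $(8c/I)^{1/2}n^{-1/5}$. Finally, we allow $n/2-c\sqrt{n\log n}$ modes, for Lipschitz densities that are positive on a bounded interval and vanish linearly at its ends. The bandwidth then has phase transitions at $c^2=1/24$ and $c^2=1/8$, and it is asymptotically lognormal between them.

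**Keywords:** Critical bandwidth, Fisher information, Kernel density estimator, Mode, Runs, Universal consistency

## 1. INTRODUCTION

Let $X,X_1,X_2,\dots$ be independent random variables with density $f$ and distribution function $F$. The estimator of Rosenblatt (1956) and Parzen (1962), with kernel $K$ and bandwidth $h>0$, is

$$\hat f_{K,h}(t)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{t-X_i}h\Big).$$

One can select $h$ by limiting the number of modes. Given integers $1\le k_n<n$, the critical bandwidth is

$$\hat h_n=\inf\{h>0:\ \hat f_{K,h}\text{ has at most }k_n\text{ modes}\}.\tag{1}$$

Silverman (1981) introduced it for the Gaussian kernel, for which the number of modes is nonincreasing in $h$. Mammen, Marron and Fisher (1992) showed that it is of order $n^{-1/5}$ when $f$ is regular and compactly supported and $k_n$ is the number of modes of $f$. For regular unimodal densities, Hall, Minnotte and Zhang (2004) obtained a limit law for a variant of (1) with continuously differentiable kernels of compact support. Expected numbers of modes at deterministic bandwidths were studied by Mammen (1995) and by Geshkovski, Rigollet and Sun (2024).

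Coudret, Durrieu and Saracco (2012) used (1), with $k_n$ constant, to estimate $f$, and compared two kernels. With the Gaussian kernel they proved consistency for regular compactly supported densities. With the uniform kernel they proved that $\hat h_n$ is nondecreasing in $n$, and in their simulations the error grows with the sample size.

We ask whether another choice of $k_n$ makes the uniform kernel work. The answer has nothing to do with the modes of $f$: the estimate is $L_1$-consistent exactly when it is allowed asymptotically one mode for every two observations. In particular, $k_n=\lfloor n/2\rfloor$ works for every density. No sequence does this for the Gaussian kernel, so in this respect the ranking of the two kernels is reversed.

Our starting point is Proposition 2 of Coudret et al. (2012). It can be read as saying that the number of modes is half the number of runs obtained by merging the sample with its own translate. For two independent samples, runs go back to Wald and Wolfowitz (1940). Their almost sure limit is given in any dimension by Henze and Penrose (1999), and Berisha and Hero (2015) used that limit to estimate Fisher information from separately generated samples at nearby parameter values. Those results do not apply to (1). Here one sample determines the other, the translation shrinks with $n$, and all translations have to be controlled at once.

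Section 2 describes the number of modes and settles consistency. Section 3 finds the size of $\hat h_n$ from the deficit $n/2-k_n$. Section 4 contains closing comments, and the proofs are collected in Appendix A.

## 2. ESTIMATING A DENSITY WITH ABOUT n/2 MODES

Except in Theorem 2, the kernel is $K=\mathbf 1_{[-1/2,1/2]}$. The estimate is then a step function, and a locally maximal plateau counts as one mode. We write $N_n(h)$ for the number of modes and $m_n(h)=\mathbb EN_n(h)$. Nothing is assumed about $f$ in this section.

### 2.1. Quantities attached to the density

Set

$$\Delta(h)=\int\frac{(f(x)-f(x-h))^2}{f(x)+f(x-h)}\,dx,\qquad \tau_n(h)=\mathbb E\big(1-F(X+h)+F(X)\big)^{n-1},$$

with $0/0=0$. A density cannot be periodic, so $\Delta(h)>0$. Also $\Delta(h)\le\|f-f(\cdot-h)\|_1\to0$ as $h\to0$.

The function $\tau_n$ is nonincreasing, and $n\tau_n(h)$ is the expected number of observations that have no other observation within distance $h$ on their right. Such observations are more than $h$ apart. Hence, for every $y>0$,

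$$\tau_n(h)\le\frac{2y}{nh}+\frac1n+\mathbb P(|X|>y).\tag{2}$$

The Fisher information is $I(f)=\int f'^2/f$ if $f$ has an absolutely continuous version, and $I(f)=\infty$ otherwise. Let $\mathcal C^1_c$ be the set of continuously differentiable functions with compact support. Huber (1981, Section 4.4) shows that, in all cases,

$$I(f)=\sup\Big\{\frac{(\int\psi'f)^2}{\int\psi^2f}:\ \psi\in\mathcal C_c^1,\ \int\psi^2f>0\Big\}.\tag{3}$$

### 2.2. The number of modes

For a finite set $S$, put a letter A at each $x\in S$ and a letter B at each $x+h$. Read the letters from left to right, with A first in case of a tie. Let $N(S,h)$ be the number of occurrences of AB as two consecutive letters. Proposition 2 of Coudret et al. (2012) states that

$$N_n(h)=N(\{X_1,\dots,X_n\},h).$$

The word depends only on which pairs of points are at distance at most $h$. So $N_n$ is a right-continuous step function going from $n$ to $1$, and the infimum in (1) is attained. In general $N_n$ is not monotone, but it stays close to its mean.

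**Proposition 1.** *For every density and every $n\ge2$,*

$$\mathbb P\Big(\sup_{h>0}|N_n(h)-m_n(h)|>4\sqrt{n\log n}+5\Big)\le\frac3{n^2}.$$

See Appendix A.1 for the proof. To bound the mean, define for $\psi\in\mathcal C_c^1$

$$D_\psi(h)=2\int\psi(x)\big(f(x)-f(x-h)\big)dx-\int\psi(x)^2\big(f(x)+f(x-h)\big)dx.$$

**Proposition 2.** *For every density, $n\ge3$, $h>0$ and $\psi\in\mathcal C_c^1$,*

$$\frac{\tau_n(2h)-\Delta(h)}4\ \le\ \frac{m_n(h)}n-\frac12\ \le\ \tau_n(h)-\frac{D_\psi(h)}4+\frac{\|\psi'\|_1}{2n}.\tag{4}$$

*Consequently:*

*(a) for fixed $h$, $N_n(h)/n\to\frac12-\frac14\Delta(h)$ almost surely;*

*(b) $m_n(h)\ge\frac n2-\frac18I(f)nh^2$;*

*(c) for each $I'<I(f)$ there is $h_0>0$ such that $m_n(h)\le\frac n2+n\tau_n(h)-\frac18I'nh^2+1$ for all $h\le h_0$ and $n\ge3$.*

Appendix A.2 derives this from an exact formula for $m_n$.

### 2.3. Consistency

We use the following known result, stated for the uniform kernel.

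**Theorem A** (Devroye and Györfi (1985), Chapter 6, Theorem 1). *Let $H_n>0$ be a measurable function of $X_1,\dots,X_n$. If $H_n\to0$ and $nH_n\to\infty$ almost surely, then $\|\hat f_{K,H_n}-f\|_1\to0$ almost surely, whatever the density $f$.*

**Theorem 1.** *Let $f$ be any density and $K$ the uniform kernel. The following are equivalent:*

*(i) $k_n/n\to1/2$;*

*(ii) $\|\hat f_{K,\hat h_n}-f\|_1\to0$ almost surely;*

*(iii) $\|\hat f_{K,\hat h_n}-f\|_1\to0$ in probability.*

This is proved in Appendix A.3. The reason is that $N_n(h)/n$ stays near $1/2$ over the range $1/n\ll h\ll1$, lies above $1/2$ before that range, and lies below $1/2$ after it. The Gaussian kernel offers no such level.

**Theorem 2.** *Let $K$ be the Gaussian kernel. For every sequence $1\le k_n<n$, there is a bounded symmetric density $f$, nonincreasing on $[0,\infty)$, for which $\|\hat f_{K,\hat h_n}-f\|_1$ does not tend to $0$ in probability.*

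See Appendix A.4.

## 3. THE SIZE OF THE CRITICAL BANDWIDTH

We return to the uniform kernel and write $r_n=n/2-k_n$.

### 3.1. Large deficits and Fisher information

**Theorem 3.** *Suppose that $r_n/n\to0$ and that one of the following holds:*

*(a) $\mathbb E|X|<\infty$ and $\liminf r_n/n^{3/5}>0$;*

*(b) $\mathbb EX^2<\infty$ and $r_n/\sqrt{n\log n}\to\infty$.*

*Then, whether $I(f)$ is finite or not,*

$$\frac{8r_n}{n\hat h_n^2}\longrightarrow I(f)\quad\text{almost surely.}$$

Appendix A.5 contains the proof.

**Remark 1.** Let $f$ have finite mean and finite Fisher information, and let $r_n\sim cn^{3/5}$ with $c>0$. Then $n^{1/5}\hat h_n\to(8c/I(f))^{1/2}$. This limit is deterministic, unlike the one found by Hall et al. (2004) for smooth kernels and one mode. For a normal density with variance $\sigma^2$, the asymptotic mean integrated squared error is smallest at $h=(384\sqrt\pi)^{1/5}\sigma n^{-1/5}$. The choice $c=(384\sqrt\pi)^{2/5}/8\approx1.70$ makes $\hat h_n$ equivalent to this bandwidth for every $\sigma$.

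### 3.2. Fluctuations across bandwidths

For smaller deficits, the level $k_n$ can be reached by a random dip of $N_n$. The next theorem gives the depth of the deepest dip.

**Theorem 4.** *Let $f$ have bounded variation and finite mean. Suppose that, for some $\varepsilon>0$, we have $u_n\ge n^{\varepsilon-1}$, $v_n-u_n\ge n^{\varepsilon-1}$ and $v_n\le n^{-\varepsilon}$ for all large $n$. Then*

$$\sup_{u_n\le h\le v_n}\frac{m_n(h)-N_n(h)}{\sqrt n}-\sqrt{\frac{\log(n(v_n-u_n))}6}\ \xrightarrow{\ d\ }\ \mathcal N\Big(0,\frac1{12}\Big).$$

This is proved in Appendix A.6.

**Remark 2.** In this range the variance of $N_n(h)$ is equivalent to $n/6$, whereas two independent samples from $f$ would give $n/8$. Half of the variance is common to all bandwidths and produces the normal limit. The other half decorrelates once $h$ moves by much more than $1/n$, and produces the centering. Maxima of strongly dependent Gaussian sequences behave in the same way (Mittal and Ylvisaker (1975)).

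**Remark 3.** The growth condition in Theorem 3(b) is sharp. Let $\mathbb EX^2$ and $I(f)$ be finite, so that $f$ has bounded variation. Let $r_n\sim c\sqrt{n\log n}$ with $c>0$, and put $h_n^*=(8r_n/(nI(f)))^{1/2}$. Choose $0<\gamma<\gamma'<1$ with $(1-\gamma^2)c<8^{-1/2}$. On $[\gamma h_n^*,\gamma'h_n^*]$, Proposition 2(c) and (2) give $m_n\le n/2-(\gamma^2-o(1))r_n$. Theorem 4 provides a dip of depth $(1+o_P(1))\sqrt{(n\log n)/8}$ on that interval. Hence $\mathbb P(\hat h_n\le\gamma'h_n^*)\to1$, and the conclusion of Theorem 3 fails.

### 3.3. The critical window

We now assume:

$(\mathcal H)$ The density $f$ is Lipschitz on $\mathbb R$ and vanishes outside a bounded interval $[x_0,x_1]$. On this interval, $f(x)\ge c_0\min(x-x_0,x_1-x)$ for some $c_0>0$.

The beta mixture simulated by Coudret et al. (2012) is an example.

**Theorem 5.** *Assume $(\mathcal H)$ and $r_n/\sqrt{n\log n}\to c\in[0,\infty)$. Then, in probability,*

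$$\frac{\log\hat h_n}{\log n}\longrightarrow\begin{cases}-3/4&\text{if }c^2\le1/24,\\ 6c^2-1&\text{if }1/24<c^2<1/8,\\ -1/4&\text{if }c^2\ge1/8.\end{cases}$$

*If $1/24<c^2<1/8$, then moreover*

$$\frac{\log(n\hat h_n)-6r_n^2/n}{\sqrt{12\,r_n^2/n}}\ \xrightarrow{\ d\ }\ \mathcal N(0,1).$$

See Appendix A.7. Neither the centering nor the scaling in this limit law depends on $f$.

## 4. CONCLUDING REMARKS

With the uniform kernel, the number of modes does not estimate the number of modes of $f$. Its deficit below $n/2$ measures how well a translate of $f$ can be told apart from $f$, and this is enough to select a consistent bandwidth for every density.

The choice $k_n=\lfloor n/2\rfloor$ undersmooths: under $(\mathcal H)$ it gives $\hat h_n=n^{-3/4+o_P(1)}$. A deficit of order $n^{3/5}$ gives the classical order $n^{-1/5}$ when the mean and the Fisher information are finite. We have not examined finite-sample performance. Since $n^{3/5}$ outgrows $\sqrt{n\log n}$ slowly, the convergence in Remark 1 may be slow.

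## APPENDIX A. PROOFS

The letters $C$ and $C'$ denote positive constants that may depend on $f$ and $\varepsilon$ and may change from line to line.

We use the inequality of McDiarmid (1989). Suppose that a function of $n$ independent variables changes by at most $d$ when one variable changes. Then it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(nd^2))$.

### A.1. Proof of Proposition 1

Inserting an A in a word raises the number of occurrences of AB by one if it is followed by B and not preceded by A. Otherwise that number is unchanged. The rule for inserting a B is symmetric. Therefore

$$\delta_h(x,S):=N(S\cup\{x\},h)-N(S,h)\in\{0,1,2\}.\tag{5}$$

The nonnegativity in (5) is what underlies Theorem 2 of Coudret et al. (2012). By (5), replacing one observation changes $N_n(h)$ by at most $2$. So for each $h$,

$$\mathbb P\big(|N_n(h)-m_n(h)|>4\sqrt{n\log n}\big)\le2n^{-8}.$$

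The law of $|X_1-X_2|$ is continuous. Split $(0,\infty)$ into $n^6$ intervals, called cells, each of probability $n^{-6}$ under this law. A given cell contains some distance $|X_i-X_j|$ with probability at most $n^{-4}$. Hence $m_n$ varies by at most $1$ on each cell.

The probability that some cell contains the distances of two disjoint pairs is at most $n^6\cdot n^4\cdot n^{-12}=n^{-2}$. Outside this event, for each cell we can delete at most two observations so that no remaining distance lies in the cell. The mode count of the remaining set is constant on the cell, so by (5) $N_n$ varies by at most $4$ on it. Thus

$$\mathbb P(N_n-m_n\text{ varies by at most }5\text{ on every cell})\ge1-n^{-2}.\tag{6}$$

A union bound over one bandwidth per cell completes the proof. ∎

### A.2. Proof of Proposition 2

Write $f_1=f(\cdot-h)$. Let $\mu$ be the measure with density $f+f_1$, which has mass $2$ and distribution function $M(x)=F(x)+F(x-h)$. Let $\rho=(f-f_1)/(f+f_1)$, so that $|\rho|\le1$ and $\int\rho^2d\mu=\Delta(h)$.

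*An exact formula.* The word begins with A and ends with B. So AA and BB each occur $n-N_n(h)$ times. Two equal letters at $x<y$ are consecutive if and only if $y-x\le h$ and the other $n-2$ observations avoid the disjoint intervals $(x,y)$ and $(x-h,y-h)$. Hence

$$2(n-m_n(h))=n(n-1)\iint_{0<y-x<h}\big[f(x)f(y)+f_1(x)f_1(y)\big]\big(1-M(y)+M(x)\big)^{n-2}dx\,dy.$$

The bracket times $dx\,dy$ equals $\frac12(1+\rho(x)\rho(y))\,d\mu(x)\,d\mu(y)$.

Let $\kappa_n(u)=\frac{n-1}2(1-|u|)_+^{n-2}$. This is a probability density with $\int|u|\kappa_n(u)du=1/n$. Define a symmetric measure on $\mathbb R^2$ by

$$d\nu(x,y)=\kappa_n(M(y)-M(x))\,d\mu(x)\,d\mu(y).$$

Its marginals are bounded above by $\mu$. Integrating in $y$ first gives $\nu(|x-y|<h)=2-T$, where

$$T=\int\big(1-F(x+h)+F(x-h)\big)^{n-1}d\mu(x).$$

We obtain

$$\frac{m_n(h)}n-\frac12=\frac14\Big(T-\int_{|x-y|<h}\rho(x)\rho(y)\,d\nu\Big).\tag{7}$$

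The part of $T$ coming from $f_1$ equals $\tau_n(2h)$, and the part coming from $f$ is at most $\tau_n(h)$. So $\tau_n(2h)\le T\le2\tau_n(h)$.

*The lower bound in (4).* By the Cauchy–Schwarz inequality, the integral in (7) is at most $\Delta(h)$.

*The upper bound in (4).* Let $Q(\psi_1,\psi_2)=\int\psi_1(x)\psi_2(y)\,d\nu$. Since $\nu$ has mass at most $2$, we have $\nu(|x-y|\ge h)\le T$. The right side of (7) is therefore at most

$$\tfrac14\big(2T-Q(\rho,\rho)\big)\le\tau_n(h)-\tfrac14Q(\rho,\rho).$$

The function $(1-|u|)_+$ is a characteristic function, and so are its powers. Thus $Q$ is positive semidefinite, and

$$Q(\rho,\rho)\ge2Q(\rho,\psi)-Q(\psi,\psi)\ge2Q(\rho,\psi)-\int\psi^2d\mu.$$

Let $M^{-1}$ be the quantile function of $\mu$. Put $\tilde\psi=\psi\circ M^{-1}$ on $(0,2)$ and $\tilde\psi=0$ elsewhere. The total variation of $\tilde\psi$ is at most $\|\psi'\|_1$. Since $|\rho|\le1$,

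$$\Big|Q(\rho,\psi)-\int\rho\psi\,d\mu\Big|\le\|\kappa_n*\tilde\psi-\tilde\psi\|_1\le\frac{\|\psi'\|_1}n.$$

So $Q(\rho,\rho)\ge D_\psi(h)-2\|\psi'\|_1/n$, which proves (4).

*Consequences.* We have $D_\psi(h)=\Delta(h)-\int(\rho-\psi)^2d\mu$, whose supremum over $\psi$ is $\Delta(h)$. For fixed $h$, (2) gives $\tau_n(h)\to0$. Then (a) follows from (4), Proposition 1 and the Borel–Cantelli lemma.

If $I(f)<\infty$, then $\Delta(h)\le2\int(\sqrt f-\sqrt{f_1})^2\le2h^2\int((\sqrt f)')^2=h^2I(f)/2$. This gives (b).

Finally, as $h\to0$,

$$h^{-2}D_{h\psi}(h)=\int\Big(2\,\frac{\psi(x)-\psi(x+h)}h-\psi(x)^2-\psi(x+h)^2\Big)f(x)dx\longrightarrow-2\int(\psi'+\psi^2)f.$$

By (3), a suitable choice of $\psi$ and of a scalar multiple of it makes this limit larger than $I'/2$. Applying (4) to $h\psi$ gives (c). ∎

### A.3. Proof of Theorem 1

By Proposition 1, $\sup_h|N_n(h)-m_n(h)|/n\to0$ almost surely.

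Assume (i). By Proposition 2(a), for each fixed $h$ we eventually have $N_n(h)\le k_n$. So $\hat h_n\to0$ almost surely. Next fix $\lambda>0$. Lebesgue's differentiation theorem and dominated convergence give $\tau_n(2\lambda/n)\to\mathbb Ee^{-2\lambda f(X)}$. By (4),

$$\liminf_n\ \inf_{h\le\lambda/n}\frac{m_n(h)}n\ge\frac12+\frac14\mathbb Ee^{-2\lambda f(X)}>\frac12.$$

Hence $n\hat h_n\to\infty$ almost surely, and Theorem A gives (ii). Clearly (ii) implies (iii).

Now suppose that (i) fails, and work along a subsequence on which $k_n/n\to p\ne1/2$.

Let $p<1/2$. By the lower bound in (4), there is $h_0>0$ such that almost surely $\hat h_n\ge h_0$ eventually. Choose $t\ne0$ with $\mathbb Ee^{itX}\ne0$. The Fourier transform of the estimate at $t$ is the empirical characteristic function at $t$ times $\int e^{it\hat h_nu}K(u)du$. When $\hat h_n\ge h_0$, the modulus of this last factor is at most a constant $\vartheta<1$. Therefore

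$$\|\hat f_{K,\hat h_n}-f\|_1\ge(1-\vartheta)\,|\mathbb Ee^{itX}|-o_P(1)\quad\text{on }\{\hat h_n\ge h_0\},\tag{8}$$

and (iii) fails.

Let $p>1/2$. Choose $y$, then $\lambda$, so that $2y/\lambda+\mathbb P(|X|>y)<p-1/2$. By (2) and by (4) with $\psi=0$, almost surely $\hat h_n\le\lambda/n$ eventually. The estimate then vanishes on the set $U_n$ of points at distance more than $\lambda/(2n)$ from the sample. Since $\mathbb E\int_{U_n}f\to\int fe^{-\lambda f}>0$, the expected $L_1$ error does not tend to $0$. The error is bounded by $2$, so (iii) fails. ∎

### A.4. Proof of Theorem 2

Let $\phi$ be the standard normal density.

*Case 1: $\liminf k_n/n=0$.* Choose increasing integers $n_j\ge4^j$ with $k_{n_j}<2^{-j-1}n_j$. Let $f$ be the mixture, with weights $2^{-j}$ for $j\ge1$, of the uniform densities on $[-n_j^4,n_j^4]$.

Take $n=n_j$. With probability tending to $1$, more than $k_n$ observations come from component $j$. With probability at least $1-1/n$, each of them is at distance more than $n$ from all other observations. For such an observation $X_i$ and large $n$,

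$$n\hat f_{\phi,1}(X_i)\ge\phi(0)>\phi(1)+n\phi(n-1)\ge n\hat f_{\phi,1}(X_i\pm1).$$

So $\hat f_{\phi,1}$ has more than $k_n$ modes, and $\hat h_n\ge1$ by Silverman's monotonicity theorem. Inequality (8) also holds for the Gaussian kernel, so the estimate is inconsistent.

*Case 2: $k_n\ge\epsilon n$ for all $n$, for some $\epsilon>0$.* Let $f$ be uniform on $[-1/2,1/2]$. We count modes with Jensen's formula, as Polyanskiy and Wu (2020) do for Gaussian mixtures.

Let $h=1/q$ with $q$ an integer. Split the support into $q$ intervals of length $h$, with midpoints $z_j$. Define the entire functions

$$G_j(z)=\sum_{i=1}^n\phi'\big(z+(z_j-X_i)/h\big).$$

Since $\phi''>0$ outside $[-1,1]$, every mode is within $h$ of an observation. So every mode is of the form $z_j+hz$, where interval $j$ is occupied, $|z|\le3/2$ and $G_j(z)=0$. By Jensen's formula, $G_j$ has at most $\log_2(M_j/|G_j(0)|)$ zeros in this disc, where $M_j=\max_{|z|=3}|G_j(z)|$.

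We have $\mathbb EM_j\le Cnh$, and so $\mathbb E\log^+M_j\le\log(1+Cnh)$. When interval $j$ is occupied, condition on the index $i$ of the first observation in it and on all other observations. Then $(z_j-X_i)/h$ is uniform on $[-1/2,1/2]$, where $|\phi''|$ is bounded away from zero. So $G_j(0)$ has a conditional density bounded by $C$, and the conditional mean of $\log^+(1/|G_j(0)|)$ is at most $C$. The expected number of modes is therefore at most $Cq\log(2+n/q)$.

Take $q=\lceil n/\lambda\rceil$, with $\lambda$ so large that this bound is eventually below $\epsilon n/2$. Markov's inequality gives $\mathbb P(\hat h_n\le\lambda/n)\ge1/2$.

Fix $y>4\lambda^2$, and let $U_n$ be the set of points of the support at distance more than $y/n$ from the sample. The mean of $\int_{U_n}f$ tends to $e^{-2y}$, and McDiarmid's inequality gives convergence in probability to the same limit. On $\{\hat h_n\le\lambda/n\}$, the estimate gives $U_n$ a mass of at most $e^{-y^2/(2\lambda^2)}<e^{-2y}$. So it is inconsistent. ∎

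### A.5. Proof of Theorem 3

Fix $\gamma>0$ and put $h_n=\gamma(8r_n/n)^{1/2}$, so that $h_n\to0$ and $nh_n\to\infty$. If $\mathbb E|X|^q<\infty$, then $\mathbb P(|X|>y)=o(y^{-q})$. In (2), take for $y$ an arbitrarily small multiple of $(nh_n)^{1/(q+1)}$. This gives

$$n\tau_n(h_n)\le1+o\big(n(nh_n)^{-q/(q+1)}\big).$$

The last term is $o(n^{3/4}r_n^{-1/4})$ in case (a) and $o(n^{2/3}r_n^{-1/3})$ in case (b). In both cases $n\tau_n(h_n)=o(r_n)$. By Proposition 1, we also have $\sup_h|N_n(h)-m_n(h)|=o(r_n)$ almost surely.

If $\gamma^2I(f)>1$, choose $I'<I(f)$ with $\gamma^2I'>1$. Proposition 2(c) gives $N_n(h_n)\le n/2-\gamma^2I'r_n+o(r_n)$. So eventually $\hat h_n\le h_n$.

If $\gamma^2I(f)<1$, Proposition 2(b) gives $\inf_{h\le h_n}N_n(h)\ge n/2-\gamma^2I(f)r_n-o(r_n)$. So eventually $\hat h_n>h_n$.

Letting $\gamma$ range over the positive rationals proves the theorem. ∎

### A.6. Proof of Theorem 4

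Put $Z(h)=(m_n(h)-N_n(h))/\sqrt n$ and

$$\eta=(\log n)^{-2},\qquad w=\frac1{n\eta^2},\qquad b_n=\sqrt{\tfrac16\log(n(v_n-u_n))}.$$

We take $n$ large. All bandwidths below belong to a deterministic set of at most $n^7$ points of $[n^{\varepsilon-1},n^{-\varepsilon/2}]$, specified in Step 3. In particular they exceed $2w$, and ties between letters have probability zero.

**Step 1. A martingale with almost deterministic covariances.** Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$, and let $S_i$ be the sample without $X_i$. Set $g_{i,h}(x)=\mathbb E[\delta_h(x,S_i)\mid\mathcal F_{i-1}]$. Since $S_i$ is independent of $X_i$, the Doob martingale of $N_n(h)$ has increments

$$d_i(h)=g_{i,h}(X_i)-\int g_{i,h}f,\qquad|d_i(h)|\le2.$$

Their conditional covariances are

$$\Gamma_i(h,h')=\int g_{i,h}g_{i,h'}f-\int g_{i,h}f\int g_{i,h'}f.$$

Let $L(u)$ and $R(u)$ be the distances from $u$ to the nearest points of $S$ on its left and on its right, both truncated at $w$. Define

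$$\tilde\delta_h(x,S)=\sum_{\pm}\mathbf 1\{L(x\pm h)<L(x),\ R(x\pm h)<R(x)\}.$$

Suppose that $L(x)<w$ and $R(x)<w$. Then each of the two letters of $x$ is inserted between two old letters. The term with $x-h$ says that the new A falls between two B's. The term with $x+h$ says that the new B falls between two A's. So $\delta_h(x,S)=\tilde\delta_h(x,S)$ for all our bandwidths at once.

For $S=S_i$ and $x$ drawn from $f$, the supposition fails with probability at most $2\tau_n(w)$. By (2) with $y=1/\eta$, this is at most $C\eta$. Define $\tilde g_{i,h}$ and $\tilde\Gamma_i$ using $\tilde\delta_h$ in place of $\delta_h$. Then $\mathbb E\max_{h,h'}|\Gamma_i-\tilde\Gamma_i|\le C\eta$.

Moving one observation changes $\tilde g_{i,h}(x)$ only on a set of $x$ of length at most $12w$. As $f$ is bounded, this changes $\tilde\Gamma_i(h,h')$ and $\int\tilde g_{i,h}f$ by at most $Cw$. By McDiarmid's inequality, the second quantity has variance at most $Cnw^2$, and

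$$\mathbb E\max_{h,h'}|\tilde\Gamma_i-\mathbb E\tilde\Gamma_i|\le Cw\sqrt{n\log n}.$$

Consequently, uniformly in $i$,

$$\mathbb E\max_{h,h'}|\Gamma_i(h,h')-\mathbb E\Gamma_i(h,h')|\le C\eta.\tag{9}$$

**Step 2. The covariances.** We show that, uniformly,

$$\begin{aligned}\operatorname{Var}Z(h)&=\tfrac16+O(\eta),\\ \operatorname{Cov}(Z(h),Z(h'))&=\tfrac1{12}+O(\eta)&&\text{if }|h-h'|\ge2w,\\ \operatorname{Var}(Z(h)-Z(h'))&=O(\eta)&&\text{if }|h-h'|\le\eta/n.\end{aligned}\tag{10}$$

Let $S$ and $S'$ share $i-1$ observations, and let each have $n-i$ further independent observations. Then

$$\mathbb E\int\tilde g_{i,h}\tilde g_{i,h'}f=\int\mathbb E\big[\tilde\delta_h(x,S)\tilde\delta_{h'}(x,S')\big]f(x)dx.\tag{11}$$

The integrand involves only the points in the union $W_x$ of the intervals of half-width $w$ around the sites $x$, $x\pm h$, $x\pm h'$.

Put $t=i/n$ and $\lambda=nf(x)$. On $W_x$, replace the three independent groups of observations by independent Poisson processes with constant intensities $t\lambda$, $(1-t)\lambda$ and $(1-t)\lambda$. In total variation, a binomial law with parameters $(m,p)$ is within $mp^2$ of the Poisson law with the same mean (Le Cam (1960)). Two Poisson processes are within the $L_1$ distance of their intensities. So the replacement costs at most

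$$C\Big(nw^2+n\int_{W_x}|f(y)-f(x)|dy\Big).$$

Bounded variation gives $\|f(\cdot+u)-f\|_1\le C|u|$. After integration against $f(x)dx$, the cost is $O(nw^2+nw\,n^{-\varepsilon/2})=O(\eta)$.

Suppose that $h=h'$ or $|h-h'|\ge2w$. Distinct sites then have disjoint windows. For each site and each side, consider the pair of distances to $S$ and to $S'$, multiplied by $\lambda$. These pairs are independent copies, truncated at $\lambda w$, of

$$(\xi,\xi')=(\min(U,V),\min(U,V')),$$

where $U,V,V'$ are independent exponential variables with rates $t,1-t,1-t$. The truncation matters only if one of the four distances at the site $x$ reaches $w$. Removing it costs at most

$$C\int fe^{-nwf}\le C\Big(\frac{2y}{nw}+\mathbb P(|X|>y)\Big),$$

which is $O(\eta)$ for $y=1/\eta$.

For independent copies indexed by $0,1,2$, we claim that

$$\alpha(t):=\mathbb P(\xi_1<\xi_0,\ \xi_2'<\xi_0')=\frac1{4-t},\qquad\beta(t):=\mathbb P(\xi_1<\xi_0,\ \xi_1'<\xi_0')=\frac1{4-2t}.$$

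For $\alpha$, the variables $\xi_1,\xi_2',U_0,V_0,V_0'$ have total rate $4-t$. The smallest must be $\xi_1$ or $\xi_2'$. By lack of memory, the remaining comparison then succeeds with probability $1/2$.

For $\beta$, the six variables have total rate $4-2t$. The event is certain if $U_1$ is the smallest, has probability $1/2$ if $V_1$ or $V_1'$ is the smallest, and is impossible otherwise. This proves the claim.

The left and right sides are independent. So, up to $O(\eta)$, (11) equals $4\alpha(t)^2$ when $|h-h'|\ge2w$, and $2\alpha(t)^2+2\beta(t)^2$ when $h=h'$. In the same way $\mathbb E\int\tilde g_{i,h}f=\frac12+O(\eta)$, and this integral has variance $O(\eta)$ by Step 1. Now

$$\operatorname{Cov}(Z(h),Z(h'))=\frac1n\sum_{i=1}^n\mathbb E\Gamma_i(h,h'),\qquad\int_0^1\alpha^2=\frac1{12},\qquad\int_0^1\beta^2=\frac18.$$

The first two lines of (10) follow, since $\frac2{12}+\frac28-\frac14=\frac16$ and $\frac4{12}-\frac14=\frac1{12}$.

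For the third line, Jensen's inequality gives

$$\operatorname{Var}(Z(h)-Z(h'))\le\int\mathbb E\big(\delta_h(x,S_1)-\delta_{h'}(x,S_1)\big)^2f(x)dx.$$

At a cost $O(\eta)$, pass to $\tilde\delta$ and to a Poisson process of intensity $\lambda$. Let $s=|h-h'|$. The distances $R(x+h)$ and $R(x+h')$ differ by at most $s$ unless a point lies between the two sites, which has probability at most $\lambda s$. The variable $R(x)$ is independent of both. It has density at most $\lambda$ on $(0,w)$ and an atom $e^{-\lambda w}$ at $w$. So the two comparisons with $R(x)$ disagree with probability at most $2\lambda s+e^{-\lambda w}$. The same bound holds for the other three comparisons. Integrating against $f$ completes the proof of (10).

**Step 3. The Gaussian maximum.** Let $J_1$ and $J_2$ be regular grids of $[u_n,v_n]$ with meshes $2w$ and $\eta/n$. For $j=1,2$,

$$\log|J_j|=\log(n(v_n-u_n))+O(\log\log n).$$

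Let $J\subset[u_n,v_n]$ consist of $J_1\cup J_2$ and of one point from each cell of A.1 that meets $[u_n,v_n]$. We also use the reference bandwidths $2v_n,3v_n,\dots,(q+1)v_n$, where $q=\lceil1/\eta\rceil$.

Let $G$ be the centered Gaussian vector with the same covariances as $Z$ on all these bandwidths. Let $\bar G$ be its average over the reference bandwidths. By (10), both $\bar G$ and $G(h)-\bar G$, for $h\in J$, have variance $\frac1{12}+O(\eta)$.

Let $\sigma^2=\max_{h\in J}\operatorname{Var}(G(h)-\bar G)$ and $b_n'=\sigma\sqrt{2\log|J_2|}=b_n+o(1)$. A union bound gives

$$\mathbb E\big(\max_{J_2}G-\bar G-b_n'\big)_+\le|J_2|\int_{b_n'}^\infty e^{-y^2/(2\sigma^2)}dy\le\frac{\sigma^2}{b_n'}\to0.$$

Every point of $J$ is within $\eta/n$ of $J_2$. By the third line of (10),

$$\mathbb E\big(\max_JG-\max_{J_2}G\big)\le C\sqrt{\eta\log n}\to0.$$

So the positive part of $\max_JG-\bar G-b_n$ tends to $0$ in mean.

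Between distinct points of $J_1$, the increments of $G$ have variance at least $2(\frac1{12}-C\eta)$. The Sudakov–Fernique inequality states that the expected maximum of a centered Gaussian vector is monotone in the variances of its increments. Comparing with independent variables gives

$$\mathbb E\max_JG\ge\sqrt{\tfrac1{12}-C\eta}\,\Big(\sqrt{2\log|J_1|}-o(1)\Big)=b_n-o(1).$$

Since $\mathbb E\bar G=0$, it follows that $\max_JG-\bar G-b_n\to0$ in $L_1$. Hence $\max_JG-b_n$ converges in law to $\mathcal N(0,1/12)$.

**Step 4. From $G$ to $Z$.** We apply Lindeberg's replacement method to a smoothed maximum, a device found in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). Let $\chi$ be bounded with three bounded derivatives, let $\theta=(\log n)^{3/2}$, and set

$$\Psi(z)=\chi\Big(\theta^{-1}\log\sum_{h\in J}e^{\theta z_h}-b_n\Big).$$

Then $|\Psi(z)-\chi(\max_Jz-b_n)|\le C\theta^{-1}\log n\to0$. By direct differentiation, the absolute values of the second partial derivatives of $\Psi$ sum to at most $C\theta$. Those of the third sum to at most $C\theta^2$.

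Let $Y_1,\dots,Y_n$ be independent centered Gaussian vectors with covariances $\mathbb E\Gamma_i$, independent of the sample. Then $Z=-n^{-1/2}\sum_id_i$, and $n^{-1/2}\sum_iY_i$ has the law of $G$. Put

$$B_i=n^{-1/2}\Big(-\sum_{j<i}d_j+\sum_{j>i}Y_j\Big).$$

By telescoping,

$$\mathbb E\Psi(Z)-\mathbb E\Psi(G)=\sum_{i=1}^n\mathbb E\big[\Psi(B_i-d_i/\sqrt n)-\Psi(B_i+Y_i/\sqrt n)\big].$$

Expand each term at $B_i$, conditionally on $\mathcal F_{i-1}$ and $(Y_j)_{j>i}$. The first-order terms have mean zero. By (9), the second-order terms contribute at most $C\theta\eta/n$. Since $|d_i|\le2$ and $\mathbb E\max_J|Y_i|^3\le C(\log n)^{3/2}$, the remainders contribute at most $C\theta^2(\log n/n)^{3/2}$. Summing over $i$,

$$|\mathbb E\Psi(Z)-\mathbb E\Psi(G)|\le C\theta\eta+C\theta^2(\log n)^{3/2}n^{-1/2}\to0.$$

So $\max_JZ-b_n$ converges in law to $\mathcal N(0,1/12)$. By (6), with probability tending to $1$, $\sup_{[u_n,v_n]}Z$ exceeds $\max_JZ$ by at most $5/\sqrt n$. ∎

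### A.7. Proof of Theorem 5

Let $d(x)$ be the distance from $x$ to the complement of $[x_0,x_1]$. Under $(\mathcal H)$ we have $c_0d\le f\le Cd$. We first show that

$$\begin{aligned}\tau_n(h)&\le C(nh)^{-2}+1/n&&\text{for all }h>0,\\ \tau_n(h)&\ge C'(nh)^{-2}&&\text{if }nh\to\infty\text{ and }nh^2\to0,\\ \Delta(h)&\le Ch^2\log(1/h)&&\text{for small }h.\end{aligned}\tag{12}$$

For $x_0\le x\le x_1-h$, concavity of $d$ on $[x_0,x_1]$ gives $F(x+h)-F(x)\ge c_0hd(x)/2$. These points contribute at most $C\int d(x)e^{-c_0(n-1)hd(x)/2}dx\le C(nh)^{-2}$ to $\tau_n(h)$. The points $x>x_1-h$ contribute at most $\int F^{n-1}f=1/n$. This proves the first line.

For the second line, the interval $[x_0,x_0+1/(nh)]$ has probability at least $C'(nh)^{-2}$, and $F(x+h)-F(x)\le C/n$ on it. For the third, the integrand of $\Delta(h)$ is at most $C\min(h,h^2/d(x))$ and vanishes outside $[x_0,x_1+h]$.

*The outer bounds.* Let $0<a<1/4$. By (4), (12) and the monotonicity of $\tau_n$, for large $n$ we have $m_n(h)\ge n/2+C'n^{1-2a}$ for all $h\le n^{a-1}$. Now let $3/4<a<1$. Since $I(f)>0$, Proposition 2(c) and (12) give $m_n(n^{a-1})\le n/2-C'n^{2a-1}$. Both deviations from $n/2$ are much larger than $\sqrt{n\log n}$. By Proposition 1,

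$$\mathbb P(\hat h_n\le n^{a-1})\to\begin{cases}0&\text{if }a<1/4,\\1&\text{if }a>3/4.\end{cases}\tag{13}$$

*The middle range.* Let $v_n=n^{a-1+o(1)}$ with $1/4<a<3/4$. By (4) and (12), there is a sequence $e_n\to0$ such that

- $m_n\ge n/2-e_n\sqrt n$ on $(0,v_n]$,
- $m_n\le n/2+e_n\sqrt n$ on $[v_n/2,v_n]$.

With $Z$ as in A.6, and using (13) with the exponent $1/8$, we get

$$\mathbb P\Big(\sup_{[v_n/2,v_n]}Z>\frac{r_n}{\sqrt n}+e_n\Big)\le\mathbb P(\hat h_n\le v_n)\le\mathbb P\Big(\sup_{[n^{-7/8},v_n]}Z\ge\frac{r_n}{\sqrt n}-e_n\Big)+o(1).$$

Theorem 4 applies to both intervals, and both centerings equal $\sqrt{\log(nv_n)/6}+o(1)$. Writing $\Phi$ for the standard normal distribution function, we obtain

$$\mathbb P(\hat h_n\le v_n)=\Phi\Big(\sqrt{2\log(nv_n)}-\sqrt{12}\,\frac{r_n}{\sqrt n}\Big)+o(1).\tag{14}$$

This tends to $0$ if $a<6c^2$ and to $1$ if $a>6c^2$. Together with (13), it proves the first assertion.

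Finally, let $1/24<c^2<1/8$ and put $s_n=\sqrt{12}\,r_n/\sqrt n$. For $y\in\mathbb R$, define $v_n$ by $\log(nv_n)=s_n^2/2+ys_n$. Then $v_n=n^{6c^2-1+o(1)}$, so (14) applies. The argument of $\Phi$ is $\sqrt{s_n^2+2ys_n}-s_n$, which tends to $y$. This is the second assertion. ∎
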